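# Packing of Algebraic Sets in Arbitrary Norms, with Applications to Convex Programming and Tchebycheff Approximation

Claude

*Autonomous unpublished manuscript*

**§ 1. Introduction.** The following problem is treated here: given an algebraic set of dimension $k$ and degree $D$ in a normed linear space, estimate how many of its points can lie in the unit ball at mutual distances exceeding $\varepsilon$. For a real $k$-dimensional subspace, a comparison of volumes gives $(1+2/\varepsilon)^k$, regardless of the norm and of the dimension of the surrounding space. We show that a bound with these two features holds for every algebraic set. With $L=k+\lceil\log_2D\rceil$ and $0<\varepsilon\le1$, the number of points is at most

$$D\,(1300\,L/\varepsilon)^k\ \text{ in a real space},\qquad D\,(128\,L/\varepsilon^2)^k\ \text{ in a complex space}.\tag{1}$$

Dimension and degree are understood over the complex field. For the image of a polynomial map of degree $s$ in $k$ real parameters, no bound being placed on the parameters, the number is at most

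$$600\,(1400\,s/\varepsilon)^k.\tag{2}$$

The bound (2) is best possible apart from its numerical constants. In the complex case of (1), the exponent $k$ of $\log D$ is best possible, although Hilbert space requires no logarithm. Whether $L$ can be replaced by a constant in the real case is left open.

The problem arises from the paper of CHENEY and GOLDSTEIN [1]. They prove by compactness that the cutting-plane algorithm converges, and that a continuum may be replaced by a finite set in Tchebycheff approximation. Both the number of cycles and the number of points are bounded by a packing number of the set of rows. The relevant norm is dictated by the data and may be far from Euclidean. For algebraic data, (1) bounds both quantities independently of the number of unknowns and of conditioning (§§ 14, 15). It also shows, in every real normed space, that metric entropy limits approximation by algebraic families (§ 16). Results of this kind go back to VITUSHKIN [2] for classes of smooth or analytic functions and to CARL [3] for linear families.

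Earlier bounds for general algebraic sets concern the Euclidean norm. Those of VITUSHKIN [2], YOMDIN-COMTE [4] and ZHANG-KILEEL [5] involve the surrounding dimension $N$, and it is asked in [5] whether this dependence can be improved for varieties. LELONG's inequality [6] gives $D(1+2/\varepsilon)^{2k}$ in Hilbert space. Its transfer to another norm by John's theorem costs a factor $N^k$, and $N$ may be of the order of $D$. When the parameters fill a convex body whose whole image lies in the ball, a bound like (2), with a constant depending on $k$, follows from DUBINER [7] and DAI-PRYMAK [8]. A related inequality for derivatives is due to BARAN [9]. Norming sets, of which less is required than of nets, are treated in [10, 11].

Several known ideas enter the proofs. The comparison of two Christoffel functions was used by BOS-VIANELLO [12], and the maximization of a determinant by KIEFER-WOLFOWITZ [13]. The choice of a subspace of least growth imitates PETRIDIS [14]. The use of HÖRMANDER's theorem in § 11 follows NAZAROV [15]. We prove (1) in §§ 5—8 and (2), by an independent argument, in §§ 11, 12.

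**§ 2. Nomenclature.** $E$ denotes a real or complex normed space and $B$ its closed unit ball. $E_n$ is real $n$-space, and $o(Y)$ is the number of elements of $Y$. For $X\subset E$, the *packing number* $P(X,\varepsilon)$ is the supremum of $o(Y)$ over finite sets $Y\subset X$ whose points have mutual distances greater than $\varepsilon$. When it is finite, $X$ is covered by that many closed balls of radius $\varepsilon$.

Let $k$ and $D$ be positive integers, and put $L=k+\lceil\log_2D\rceil$. An algebraic subset of $\mathbb C^N$ has *type* $(k,D)$ if its irreducible components have dimension at most $k$ and their degrees total at most $D$. A subset of $E$ has type $(k,D)$ if it lies in a finite dimensional subspace and, when written in coordinates, is contained in such an algebraic set. Translation and dilation preserve the type. A *polynomial map* $E_k\to E$ is a polynomial in $k$ real variables with coefficients in $E$.

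A finite set $Y\subset\mathbb C^N$ is *$(m,\delta)$-separated* if for any two distinct points $x,y\in Y$ there is a polynomial $p$ of degree at most $m$ such that

$$|p|\le1\ \text{ on }Y,\qquad |p(x)-p(y)|>\delta .$$

On multiplying $p$ by a number slightly less than 1, we may assume $|p|<1$ on $Y$.

For linear spaces $V,W$ of functions, $VW$ is the span of the products $vw$. The *angle* $\theta(z,z')\in[0,\pi/2]$ between non-zero complex vectors is defined by $\cos\theta=|\langle z,z'\rangle|/(|z|\,|z'|)$. It is a metric on projective space.

**§ 3. Lemmas.** The following facts are known. In A, B and C, $X\subset\mathbb C^N$ is irreducible, of dimension $k$ and degree $D$.

*A.* Let $h(j)$ be the dimension of the space of restrictions to $X$ of polynomials of degree at most $j$. Then

$$\binom{j+k}{k}\le h(j)\le D\binom{j+k}{k}.$$

The first inequality holds because some $k$ coordinates are algebraically independent on $X$. The second is due to CHARDIN [16].

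*B.* (Bézout's inequality.) The common zeros on $X$ of polynomials of degrees at most $m_1,\dots,m_r$ $(m_i\ge1)$ form a set whose components have total degree at most $Dm_1\cdots m_r$. See [17].

*C.* A proper algebraic subset of $X$ is nowhere dense in $X$ in the ordinary topology. See [18].

*D.* Let $Z$ be an irreducible projective variety of dimension $k$. Normalize the $2k$-dimensional Fubini-Study volume so that a $k$-plane has volume 1. Then $Z$ has volume $\deg Z$. The part of $Z$ within an angle $r<\pi/2$ of any one of its points has volume at least $\sin^{2k}r$.

These are the theorems of WIRTINGER and LELONG [6]. The second is usually stated in Euclidean form. To pass to the present form, take an affine chart centered at the point, in which the ball is $|\zeta|<R=\tan r$. By Stokes' theorem the volume in question is $(1+R^2)^{-k}$ times the normalized Euclidean volume, and the latter is at least $R^{2k}$.

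*E.* Let $\varphi$ be plurisubharmonic on $\mathbb C^k$, and let $\alpha$ be a smooth $\bar\partial$-closed $(0,1)$-form. Assume $i\bar\alpha\wedge\alpha\le H\,i\partial\bar\partial\varphi$, where $H\ge0$ is continuous and $He^{-\varphi}$ is integrable. Then $\bar\partial u=\alpha$ has a solution with

$$\int|u|^2e^{-\varphi}\le\int He^{-\varphi}.$$

This is HÖRMANDER's theorem [19]. For non-smooth $\varphi$, see the appendix of [20].

**§ 4. Lemma.** Let $a,b\in[-1,1]$ and let $m$ be a positive integer. There is a real polynomial $Q$ of degree at most $m$ such that $|Q|\le1$ on $[-1,1]$ and

$$|Q(a)-Q(b)|\ge\min\{0.7,\ m|a-b|/5\}.$$

Proof. For odd $j$ put $Q_j(t)=T_j((t-a)/2)$, where $T_j$ is the Tchebycheff polynomial. Then $Q_j(a)=0$ and $|Q_j(b)|=|\sin j\gamma|$, where $\gamma=\arcsin(|a-b|/2)$. Let $J$ be the largest odd integer not exceeding $m$, so that $J\ge m/2$. If $J\gamma<\pi/4$, then $\sin J\gamma\ge0.9J\gamma\ge m|a-b|/5$. Otherwise the least odd $j$ with $j\gamma\ge\pi/4$ satisfies $j\le m$ and $j\gamma\le3\pi/4$, whence $\sin j\gamma>0.7$.

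**§ 5. Lemma.** Let $V$ and $W\ne0$ be finite dimensional spaces of bounded complex functions on a set $G$, with $1\in V$. Put $U=VW$ and $c=\dim U/\dim W$, and assume that

$$\dim VW'\ge c\,\dim W'\qquad\text{for every subspace }W'\subset W.\tag{3}$$

Fix a Hermitian norm $|\cdot|_0$ on $U$. Call a finitely supported positive measure $\nu$ on $G$ *admissible* if the form $\int|u|^2d\nu$ is positive definite on $U$. Let $\det_U\nu$ and $\det_W\nu$ be the determinants of this form on $U$ and on $W$, relative to $|\cdot|_0$. Then

$$\Phi(\nu)=\log\det\nolimits_U\nu-c\log\det\nolimits_W\nu$$

is bounded above on the admissible measures.

Proof. Put $a=\dim W$ and $b=\dim U=ca$. Let $v_1,\dots,v_r$ be a basis of $V$, and put $S=\sup_G\sum|v_l|^2$. If $W'\subset W$ has dimension $i\ge1$, then by (3) the map

$$(W')^r\to U,\qquad (w_1,\dots,w_r)\mapsto\sum v_lw_l$$

has rank at least $\lceil ci\rceil$. Its $\lceil ci\rceil$-th largest singular value is therefore positive. This value is continuous in $W'$, and the Grassmann manifolds are compact. Hence it is at least some $\sigma>0$ independent of $i$ and $W'$.

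Now let $\nu$ be admissible. Let $\lambda_1\le\dots\le\lambda_a$ and $\mu_1\le\dots\le\mu_b$ be the eigenvalues of its form on $W$ and on $U$. Take for $W'$ the span of the first $i$ eigenvectors in $W$. There is a subspace of $U$ of dimension $\lceil ci\rceil$ whose elements can be written $u=\sum v_lw_l$, with $w_l\in W'$ and $\sum|w_l|_0^2\le\sigma^{-2}|u|_0^2$. For these elements,

$$\int|u|^2d\nu\le S\sum_l\int|w_l|^2d\nu\le\Gamma\lambda_i\,|u|_0^2,\qquad\Gamma=S\sigma^{-2}.$$

By the minimax principle, $\mu_{\lceil ci\rceil}\le\Gamma\lambda_i$. Consequently $\mu_{\lceil ct\rceil}\le\Gamma\lambda_{\lceil t\rceil}$ for all real $t\in(0,a]$. Taking logarithms and integrating in $t$, we obtain

$$c^{-1}\sum_j\log\mu_j\le a\log\Gamma+\sum_i\log\lambda_i .$$

Thus $\Phi(\nu)\le b\log\Gamma$.

**§ 6. Lemma.** Assume the hypotheses of § 5 and that $c\le2$. Then $U$ has a basis $u_1,\dots,u_b$ with the following property. Write $\mathbf u=(u_1,\dots,u_b)$. If $p\in V$ and $|p|\le1$ on $G$, then

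$$|p(x)-p(y)|\le4\sin\theta\big(\mathbf u(x),\mathbf u(y)\big)$$

for all $x,y\in G$ at which $\mathbf u\ne0$.

Proof. Admissible measures exist, since a function in $U$ is determined by its values on a suitable finite set. By § 5, select one for which $\Phi(\nu)>\sup\Phi-0.1$. Give $U$ the inner product of $L^2(\nu)$, and let $u_1,\dots,u_b$ be orthonormal. Put $e_x=\sum\overline{u_j(x)}\,u_j$, so that $u(x)=\langle u,e_x\rangle$ for $u\in U$. Let $\Pi$ be the orthogonal projection of $U$ onto $W$. We assert that

$$\|e_x\|\le2\,\|\Pi e_x\|\qquad(x\in G).\tag{4}$$

Adding to $\nu$ a mass $t$ at $x$ multiplies $\det_U\nu$ by $1+t\|e_x\|^2$ and $\det_W\nu$ by $1+t\|\Pi e_x\|^2$. If (4) failed, the choice $t=\|e_x\|^{-2}$ would increase $\Phi$ by at least $\log2-2\log\frac54>0.1$, which is impossible.

Let $M:W\to U$ be multiplication by $p$. Then $\|M\|\le1$. Since $\langle Mw,e_x\rangle=p(x)w(x)$ for $w\in W$, we have $M^*e_x=\overline{p(x)}\,\Pi e_x$. The operator $M^*-\overline{p(y)}\,\Pi$ has norm at most 2, annihilates $e_y$, and carries $e_x$ into $\big(\overline{p(x)}-\overline{p(y)}\big)\Pi e_x$. The distance from $e_x$ to the line through $e_y$ is $\|e_x\|\sin\theta$, where $\theta=\theta(\mathbf u(x),\mathbf u(y))$. Hence

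$$|p(x)-p(y)|\,\|\Pi e_x\|\le2\,\|e_x\|\sin\theta ,$$

and (4) completes the proof. The constant $\Gamma$ of § 5, over which we have no control, does not appear in the result.

**§ 7. Theorem.** Let $X\subset\mathbb C^N$ be an algebraic set of type $(k,D)$. If $Y\subset X$ is $(m,\delta)$-separated, where $m\ge1$ and $0<\delta\le1$, then

$$o(Y)\le D\,(128\,Lm/\delta^2)^k .$$

Proof. Distribute the points of $Y$ among the components of $X$. The bounds for the components total at most the asserted bound, and a component of dimension zero is a single point. We may therefore assume that $X$ is irreducible, of dimension $k\ge1$ and degree $D$.

(i) For each pair of points of $Y$, fix a separating polynomial with $|p|<1$ on $Y$. Let $G$ be a bounded, relatively open subset of $X$ which contains $Y$ and on which all these polynomials satisfy $|p|<1$. Let $V_j$ be the space of restrictions to $G$ of polynomials of degree at most $j$. By § 3 C, $\dim V_j=h(j)$. By § 3 A,

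$$\prod_{j=L}^{2L-1}\frac{h(jm+m)}{h(jm)}=\frac{h(2Lm)}{h(Lm)}\le2^kD\le2^L .$$

Hence $h(jm+m)\le2h(jm)$ for some $j<2L$. Put $V=V_m$. Among the non-zero subspaces $W$ of $V_{jm}$, select one for which $c=\dim VW/\dim W$ is least. Then (3) holds, and $c\le2$. Thus § 6 furnishes a basis $u_1,\dots,u_b$ of $U=VW\subset V_{2Lm}$. By § 3 C we may regard its members as functions on $X$.

(ii) Fix a non-zero $w\in W$, and put $X_0=\{x\in X:w(x)\ne0\}$. The map $x\mapsto[\mathbf u(x)]$ into projective space is defined on $X_0$. Let $Z$ be the closure of its image. The space $U$ contains $w$ and the products $z_iw$, so each coordinate $z_i$ is a quotient of linear forms in $\mathbf u$. The map is therefore one-to-one on $X_0$, and $Z$ is irreducible of dimension $k$.

Now $k$ general hyperplanes meet $Z$ in exactly $\deg Z$ points, all in the image of $X_0$. Their preimages are isolated common zeros on $X$ of $k$ elements of $U$. By § 3 B,

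$$\deg Z\le D\,(2Lm)^k .$$

(iii) By § 3 C we may move the points of $Y$ slightly into $G\cap X_0$, while preserving the finitely many inequalities $|p(x)-p(y)|>\delta$. By § 6, their images in $Z$ make angles $\theta$ with $\sin\theta>\delta/4$. Put $r=\arcsin(\delta/8)$. Then $\sin2r\le\delta/4$, so the balls of radius $r$ about these images are disjoint. By § 3 D,

$$o(Y)\,(\delta/8)^{2k}\le\deg Z ,$$

whence the theorem.

**§ 8. Theorem.** Let $X$ be a set of type $(k,D)$ in a normed space $E$, and let $0<\varepsilon\le1$. Then

(i) $P(X\cap B,\varepsilon)\le D\,(128\,L/\varepsilon^2)^k$ if $E$ is complex;

(ii) $P(X\cap B,\varepsilon)\le D\,(1300\,L/\varepsilon)^k$ if $E$ is real.

Proof. Let $Y\subset X\cap B$ be finite, with mutual distances greater than $\varepsilon$. For distinct $x,y\in Y$, the Hahn-Banach theorem gives a functional $f$ of norm 1 such that $|f(x)-f(y)|>\varepsilon$. Hence $Y$ is $(1,\varepsilon)$-separated, and (i) follows from § 7.

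In the real case put $m=\lceil3.5/\varepsilon\rceil\le4.5/\varepsilon$, and apply § 4 with $a=f(x)$, $b=f(y)$. The polynomials $Q\circ f$ show that $Y$ is $(m,\frac23)$-separated. Since $128\cdot4.5\cdot\frac94<1300$, (ii) also follows from § 7.

**§ 9. Remark.** We have $L\le2k+\log_2D$, and hence $L^k\le(2k/\eta)^kD^\eta$ for $0<\eta\le1$. In a real space, therefore,

$$P(X\cap B,\varepsilon)\le D^{1+\eta}\left(\frac{2600\,k}{\eta\,\varepsilon}\right)^k .$$

In the opposite direction, give $E_k\times E_D$ the maximum norm. The $D$ planes $E_k\times\{e_i\}$, where the $e_i$ are the coordinate vectors, form a set of type $(k,D)$. For this set $P(X\cap B,\varepsilon)\ge D(2/\varepsilon)^k$ when $\varepsilon<1$.

**§ 10. Example.** Fix integers $k\ge1$ and $q\ge2$. There is a constant $c(k,q)>0$ with the following property. For arbitrarily large $D$, some complex normed space contains a set $X$ of type $(k,D)$ such that, for all sufficiently small $\varepsilon$,

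$$P(X\cap B,\varepsilon)\ge c(k,q)\,D\,(\log D)^{k(1-1/q)}\,\varepsilon^{-2k}.$$

Thus the exponent of $\log D$ in § 8 (i) cannot be lowered.

Proof. Divide the square $0\le\operatorname{Re}t,\operatorname{Im}t\le\frac12$ into $r=l^2$ equal squares, with centers $a_1,\dots,a_r$. Give $\mathbb C^{r+1}$ the maximum norm, and consider the curve

$$X_1=\{(t,y_1,\dots,y_r):\ y_j^q=t-a_j\quad(1\le j\le r)\}.$$

Let $\Delta_j$ be the closed disc of radius $1/(10l)$ about $a_j+1/(8l)$. It is interior to the $j$-th square and contains none of the centers. The part of $X_1$ over $\Delta_j$ therefore consists of $q^r$ disjoint compact sheets, all of which lie in $B$. On each of them $y_j$ is a one-to-one holomorphic function of $t$, and

$$|dy_j/dt|=q^{-1}|t-a_j|^{1/q-1}\ge q^{-1}l^{1-1/q}.$$

The values of $y_j$ on a sheet thus fill an area of at least $\pi(10q)^{-2}r^{-1/q}$. Comparison with the area of a disc of radius $\varepsilon$ shows that the sheet has packing number at least $(10q\varepsilon)^{-2}r^{-1/q}$. There are $rq^r$ sheets in all. When $\varepsilon$ is less than their mutual distances,

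$$P(X_1\cap B,\varepsilon)\ge q^r\,r^{1-1/q}\,(10q\varepsilon)^{-2}.$$

Let $X$ be the product of $k$ copies of $X_1$, again with the maximum norm. Its packing number is at least the $k$-th power of this one. By § 3 B it has type $(k,D)$ with $D=q^{kr}$. Since $r=\log D/(k\log q)$, the assertion follows.

**§ 11. Theorem.** If $Y\subset\mathbb C^k$ is $(m,\frac23)$-separated, where $m\ge1$, then $o(Y)\le600\,(310\,m)^k$.

Proof. (i) List separating polynomials for all pairs in $Y$, each of modulus less than 1 on $Y$. Adjoin small non-zero multiples of the coordinates, also of modulus less than 1 on $Y$. Call the resulting vector of polynomials $p$. Choose an integer $q$ so large that the norm $\|v\|=(\sum|v_i|^{2q})^{1/2q}$ satisfies $\|p(y)\|<1$ on $Y$. The open sets

$$G_y=\{z:\ \|p(z)-p(y)\|<\tfrac13\}\qquad(y\in Y)$$

are bounded and disjoint. Put $w=(1+\|p\|^2)^{-k-1}$. Then $w\le1$ everywhere, and $w\ge3^{-k-1}$ on each $G_y$.

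Let $\mathcal H$ be the space of entire functions with $\int|f|^2w<\infty$. The weight $w$ exceeds a positive multiple of $(1+|z|^2)^{-m(k+1)}$, and homogeneous polynomials of different degrees are orthogonal for a radial weight. Hence every $f\in\mathcal H$ is a polynomial of degree at most $m(k+1)-k-1$, and

$$\dim\mathcal H\le\binom{m(k+1)-1}{k}\le\frac{m^k(k+1)^k}{k!}\le(em)^k .\tag{5}$$

(ii) Fix $y\in Y$. Among the functions holomorphic on $G_y$ and equal to 1 at $y$, let $f_0$ minimize $\int_{G_y}|f|^2$. The minimum $I$ is finite and positive.

Put $\sigma=9\,\|p-p(y)\|^2$. This function vanishes only at $y$, is smooth elsewhere, and is $O(|z-y|^2)$ near $y$. The function $\tau=\log\sigma$ is plurisubharmonic, and so therefore is

$$\varphi=k\tau+\log(1+e^\tau).$$

Away from $y$ we have $i\partial\bar\partial\varphi\ge\sigma(1+\sigma)^{-2}\,i\partial\tau\wedge\bar\partial\tau$.

Select a smooth function $\chi$ with $0\le\chi\le1$ and $\chi'^2\le5$, equal to 1 on $(-\infty,\frac12]$ and vanishing in a neighborhood of $[1,\infty)$. The form

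$$\alpha=\bar\partial\big(\chi(\sigma)f_0\big)=f_0\,\chi'(\sigma)\,\sigma\,\bar\partial\tau$$

is smooth on $\mathbb C^k$ and is supported where $\frac12\le\sigma<1$. It satisfies the hypothesis of § 3 E with $H=|f_0|^2\chi'(\sigma)^2\sigma(1+\sigma)^2$. On $G_y$,

$$He^{-\varphi}=|f_0|^2\chi'(\sigma)^2\,\sigma^{1-k}(1+\sigma)\le5\cdot2^k|f_0|^2 .$$

We obtain a function $u$ with $\bar\partial u=\alpha$ and $\int|u|^2e^{-\varphi}\le5\cdot2^kI$. Near $y$ the function $u$ is holomorphic, while $e^{-\varphi}$ is not integrable there. Hence $u(y)=0$, and $f=\chi(\sigma)f_0-u$ is an entire function with $f(y)=1$.

Since $1+\sigma\le19(1+\|p\|^2)$, we have $w\le19^{k+1}e^{-\varphi}$. Therefore

$$\int|f|^2w\le2I+2\cdot19^{k+1}\cdot5\cdot2^kI\le200\cdot38^kI .$$

By the definition of $I$, on the other hand, $\int_{G_y}|f|^2w\ge3^{-k-1}I$. Thus $f\in\mathcal H$, and at least the fraction $(600\cdot114^k)^{-1}$ of its squared norm is carried by $G_y$.

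(iii) Let $\{f_i\}$ be an orthonormal basis of $\mathcal H$. The function $\sum|f_i|^2w$ does not depend on the basis, and its integral is $\dim\mathcal H$. Taking $f_1$ proportional to the function $f$ of (ii), we see that its integral over $G_y$ is at least $(600\cdot114^k)^{-1}$. The sets $G_y$ being disjoint, $o(Y)\le600\cdot114^k\dim\mathcal H$. Now apply (5) and the inequality $114e<310$.

**§ 12. Theorem.** Let $X$ be the image of a polynomial map of degree at most $s$ $(s\ge1)$ from $E_k$ into a real normed space. For $0<\varepsilon\le1$,

$$P(X\cap B,\varepsilon)\le600\,(1400\,s/\varepsilon)^k .$$

For every $k$, $s$ and $\varepsilon\le\frac12$, there is such a set with $P(X\cap B,\varepsilon)\ge(s/3\varepsilon)^k$.

Proof. Denote the map by $\psi$. Given finitely many points of $X\cap B$ at mutual distances greater than $\varepsilon$, select one preimage of each, forming a set $Y\subset E_k$. With $m$, $f$ and $Q$ as in § 8, the polynomials $Q\circ f\circ\psi$ show that $Y$ is $(ms,\frac23)$-separated. The upper bound follows from § 11.

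For the lower bound, take at least $s/3\varepsilon$ points in $[-1,1]$ with spacing $6\varepsilon/s$. By § 4, any two of them are separated by more than $\varepsilon$ by a polynomial of degree at most $s$ which is bounded by 1 on $[-1,1]$. Apply each of these polynomials to each of the $k$ variables, and take the results as the coordinates of $\psi$. In the maximum norm, the image of the product grid has the required properties.

**§ 13. Algorithm.** We recall Algorithm I of [1], with exact maximization. Let $\Omega\subset E_{n+1}$ be a compact set of rows $A=(A_1,\dots,A_n,b)$, and define

$$R(A,x)=\sum_{j=1}^nA_jx_j-b,\qquad F(x)=\max_{A\in\Omega}R(A,x),\qquad F^*(x)=\max_{A\in\Omega}|R(A,x)| .$$

The convex function $F$ is to be minimized on $E_n$. One starts with a finite set $\Omega^0\subset\Omega$ whose largest residual is bounded below. In cycle $i$, the point $x^i$ minimizes $F^i(x)=\max_{A\in\Omega^i}R(A,x)$, the row $A^i\in\Omega$ maximizes $R(A,x^i)$, and $\Omega^{i+1}=\Omega^i\cup\{A^i\}$. Each cycle yields the bounds

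$$F^i(x^i)\le\inf F\le F(x^i).$$

Call the cycle *$\varepsilon$-deficient* if these bounds differ by more than $\varepsilon F^*(x^i)$.

**§ 14. Effectiveness of the Algorithm.** If $\Omega$ has type $(k,D)$ and $0<\varepsilon\le1$, then at most $D(1300L/\varepsilon)^k$ cycles are $\varepsilon$-deficient, whatever the value of $n$.

Proof. Give the span of $\Omega$ the norm whose unit ball is the convex hull of $\Omega\cup(-\Omega)$, and extend it to a norm on $E_{n+1}$. Then $\Omega\subset B$, and

$$|R(A,x)-R(A',x)|\le\|A-A'\|\,F^*(x)\qquad(A,A'\in\Omega).\tag{6}$$

If cycle $i$ is deficient, then $R(A^i,x^i)-R(A,x^i)>\varepsilon F^*(x^i)$ for every $A\in\Omega^i$. By (6), $\|A^i-A\|>\varepsilon$. The rows adjoined in deficient cycles therefore have mutual distances greater than $\varepsilon$, and § 8 applies.

**§ 15. Approximation in $C(T)$.** Let $T$ be compact, let $M$ be the span of the real functions $f_1,\dots,f_n\in C(T)$, and let $g\in C(T)$. Write $\|f\|_S=\sup_S|f|$ and $p=\inf_{f\in M}\|f-g\|_T$. As in [1, § 30 B], form the set

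$$\Omega=\{(f_1(t),\dots,f_n(t),g(t)):t\in T\}.$$

Assume that $\Omega$ has type $(k,D)$, and let $0<\varepsilon<\frac12$. By § 8 and (6), $T$ can be divided into at most $D(1300L/\varepsilon)^k$ pieces, on each of which every error function $f-g$ $(f\in M)$ oscillates by at most $2\varepsilon\|f-g\|_T$.

Let $S$ be *any* set which meets all the pieces. Then $\|f-g\|_S\ge(1-2\varepsilon)\|f-g\|_T$ for all $f\in M$. A best approximation $f_0$ on $S$ consequently satisfies

$$\|f_0-g\|_T\le p/(1-2\varepsilon).$$

This is a quantitative form of the principle (P) of [1].

The algorithm of § 13 may also be applied to $\Omega\cup(-\Omega)$, which has type $(k,2D)$ and for which $F^*=F$. In all but at most $2D\,(1300(L+1)/\varepsilon)^k$ cycles, it yields an approximation with error at most $p/(1-\varepsilon)$.

**§ 16. Theorem.** Let $K$ be a subset of the unit ball of a real normed space. Suppose that for $0\le j<J$ every point of $K$ is within $2^{-j-3}$ of some point of a set $X_j$, and that each $X_j$ is of one of the following kinds:

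(i) a set of type $(k_j,D_j)$, in which case put $N_j=D_j(5850L_j)^{k_j}$, where $L_j=k_j+\lceil\log_2D_j\rceil$;

(ii) the image of a polynomial map of degree at most $s_j$ on $E_{k_j}$, in which case put $N_j=600(6300s_j)^{k_j}$.

Then $K$ can be covered by $N_0N_1\cdots N_{J-1}$ balls of radius $2^{-J}$.

Proof. Consider the part of $K$ in a ball of radius $r=2^{-j}$. Points of it at mutual distances greater than $r/2$ give rise to points of $X_j$ at mutual distances greater than $r/4$. These lie in the concentric ball of radius $9r/8$. By § 8 or § 12, with $\varepsilon=2/9$, there are at most $N_j$ of them. This part of $K$ is therefore covered by $N_j$ balls of radius $r/2$, and induction on $j$ completes the proof.

**§ 17. Examples.** *A.* Suppose that for all small $\varepsilon$ at least $\exp(c\,\varepsilon^{-1/\alpha})$ balls of radius $\varepsilon$ are needed to cover the set $K$ of § 16, where $c,\alpha>0$. Then polynomial families of a fixed degree in $k$ parameters cannot approximate $K$ with error $o(k^{-\alpha})$. Otherwise we could take $k_j=o(2^{j/\alpha})$ in § 16, and the logarithm of the number of balls would be $o(2^{J/\alpha})$. Nothing is assumed about the size of the parameters or the continuity of their selection.

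*B.* The real $a\times b$ matrices of rank at most $r$ form the image of a quadratic map in $r(a+b)$ parameters. Let an arbitrary norm be given on the space of matrices, and let $0<\varepsilon\le1$. By § 12, those of rank at most $r$ and norm at most 1 are covered by $600(2800/\varepsilon)^{r(a+b)}$ balls of radius $\varepsilon$. For real tensors of format $a_1\times\dots\times a_s$ and rank at most $r$, the corresponding number is $600(1400s/\varepsilon)^{r(a_1+\dots+a_s)}$. This holds although the rank-one summands of a tensor of norm 1 may be arbitrarily large.
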